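# A Coupled Debiasing Step and the Efficiency Bound for Gaussian Graphs with Sparse Differences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Debiased multi-graph estimators share information through the initial fit but correct each graph separately, so their asymptotic variance is the single-graph variance. We ask whether this variance is optimal when the graphs are known to differ in few edges. We study a fixed number of Gaussian precision matrices with bounded eigenvalues, a common part of degree $s$ and group-specific parts of degree $k\le s$, where $s^2\log p=o(\sqrt n)$. We construct a family of coupled corrections whose variance is the value of a convex program. At interior points of the model, every uniformly asymptotically normal estimator is matched or improved, in local worst-case variance, by a member of this family. For an edge or a difference between edges, the separate correction is optimal at all interior points if and only if $s=O(k^2)$. For an edge joining two hubs, the efficiency bound has a closed form with four regimes.

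*Key words and phrases:* Debiasing, Differential networks, Efficiency bound, Gaussian graphical models, Multi-graph models.

## 1. Introduction

Networks measured in related populations usually share most of their edges. Joint regularization exploits this when several precision matrices are estimated together (Guo et al., 2011; Danaher et al., 2014). To obtain confidence intervals from such fits, Zheng et al. (2026) apply the correction of Janková and van de Geer (2015) to each graph in turn; see also Bhowal et al. (2025). The limiting variance is the same as if the graphs were unrelated. Their Remark 2 leaves open how the joint structure could enter the correction itself.

This raises a prior question: is there anything to gain? If the differences are only known to be sparse, the edge of interest may be one of them, and the other populations seem to say nothing about its value. Indeed, Li et al. (2023) show that auxiliary graphs with exactly sparse differences do not improve the rate $n^{-1/2}$. The question concerns the constant.

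Multi-graph tests have been developed by Xia et al. (2015), Ren et al. (2019) and Kim et al. (2021), among others. The closest to our construction is that of Belilovsky et al. (2016). Following Javanmard and Montanari (2014), they debias a difference of regressions by minimizing a variance under bias constraints, but they give no efficiency bound. For one graph, Janková and van de Geer (2018) establish efficiency of debiasing when the least favourable direction lies in the model. For one regression, van de Geer (2019) discovered that the usual variance can be improved when that direction is not sparse. The same mechanism operates here, although every precision matrix is sparse.

The standard arguments leave a wide gap in our model. A fixed path in the usual least favourable direction can change order $s$ edges at a node, so it needs $k\gtrsim s$. Bounding the bias through the error of a regularized estimator loses a factor $\sqrt{\log p}$. We remove both losses. Our contributions, for Gaussian data and under the conditions of Section 3, are as follows.

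1. We construct a coupled correction from the debiased matrices. It is uniformly asymptotically normal, and its asymptotic variance never exceeds the graph-wise variance.
2. We prove a matching local lower bound for uniformly asymptotically normal estimators at interior points. The proof follows a random path that changes one edge at a time.
3. We determine the gain up to constants from the weak edges at the two endpoints. For edges and their differences, a gain is possible at some sequence of interior points exactly when $s/k^2$ is unbounded. None is possible at interior points with bounded matrix $\ell_1$ norm, the setting of Zheng et al. (2026).
4. We compute the bound for an edge joining two hubs. In one example, the coupled differential test needs one half, one third or one quarter of the observations, depending on the hub degrees.

We use the following notation. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$. The spectral, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$, and $\|A\|_1=\max_a\sum_b|A_{ab}|$. The dual of the last norm is
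$$
\|U\|_\#=\max_{H=H^\top,\ \|H\|_1\le1}\langle U,H\rangle=\min\Big\{\sum_a y_a:\ y\ge0,\ |U_{ab}|\le\frac{y_a+y_b}{2}\Big\},
$$
where the second equality is linear programming duality. The *degree* of a matrix is the largest number of nonzero off-diagonal entries in a row. Bold letters denote $M$-tuples of symmetric matrices. Their inner products, squared Frobenius norms and nuclear norms are summed over components. Sine and cosine act entry-wise.

## 2. Methodology

We observe $M\ge2$ independent samples. The $m$th consists of $n$ independent $\mathcal N(0,\Sigma^{(m)})$ vectors in $\mathbb R^p$, and $\Theta^{(m)}=(\Sigma^{(m)})^{-1}$. For simplicity $n$ is even. As in the simulation design of Zheng et al. (2026), write
$$
\Theta^{(m)}=\Theta_0+\Delta^{(m)},\qquad m=1,\dots,M.
$$
Let $\mathcal P(s,k,\kappa)$ contain the tuples $\boldsymbol\Theta$ for which $\Theta_0$ has degree at most $s$, each $\Delta^{(m)}$ has degree at most $k$, and each $\Theta^{(m)}$ has eigenvalues in $[1/\kappa,\kappa]$. No minimum signal strength is assumed.

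For $j\ne l$ and a unit vector $c\in\mathbb R^M$, the target is $\psi=\sum_m c_m\Theta^{(m)}_{jl}$.

### 2.1 Debiased Differences as Control Variates

Given initial estimators $A_m$ and sample covariance matrices $\widehat\Sigma^{(m)}$, the graph-wise correction is
$$
\widetilde\Theta^{(m)}=2A_m-A_m\widehat\Sigma^{(m)}A_m. \tag{2.1}
$$
The asymptotic variance of the resulting estimator of $\psi$ is
$$
\tau^2=\sum_m c_m^2\big\{\Theta^{(m)}_{jj}\Theta^{(m)}_{ll}+(\Theta^{(m)}_{jl})^2\big\}.
$$

Put $D_1=\Theta^{(1)}$ and $d_1=s$. For $m\ge2$, put $D_m=\Theta^{(m)}-\Theta^{(1)}$ and $d_m=k$. Define $\widetilde D_m$ in the same way from (2.1). When $1\le k\le s$, each row of $D_m$ has at most $3d_m$ nonzero entries. All other entries of $\widetilde D_m$ are observed estimation errors, and they can be used to predict the error in the estimate of $\psi$.

Suppose we could subtract $\sum_m\langle U_m,\widetilde D_m-D_m\rangle$ for weights $\mathbf U$ of our choice. With $E=(e_je_l^\top+e_le_j^\top)/2$, the error would become $\sum_m\langle B_m,\widetilde\Theta^{(m)}-\Theta^{(m)}\rangle$, where
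$$
B_1=c_1E-U_1+\sum_{m\ge2}U_m,\qquad B_m=c_mE-U_m\quad(m\ge2).
$$
Its asymptotic variance would be
$$
Q(\mathbf U)=2\sum_m\operatorname{tr}\big(B_m\Theta^{(m)}B_m\Theta^{(m)}\big),\qquad Q(\mathbf 0)=\tau^2 .
$$
The nonzero entries of $D_m$ have unknown locations, so the weights must be small on every possible support. This is measured by $\|\mathbf U\|_d=\sum_m d_m\|U_m\|_\#$. Define
$$
V(\epsilon,L)=\min\big\{Q(\mathbf U):\ \|\mathbf U\|_d\le\epsilon,\ \|\mathbf U\|_*\le L\big\},\qquad V(\epsilon)=V(\epsilon,\infty). \tag{2.2}
$$
This is a convex program, and its minimizer is unique.

### 2.2 The Coupled Correction

Split every sample into two halves and proceed as follows.

1. From the first halves, compute symmetric positive definite estimators $A_1,\dots,A_M$, jointly regularized or not.
2. Solve (2.2) with $A_m$ in place of $\Theta^{(m)}$, and call the solution $\widehat{\mathbf U}$.
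3. Compute (2.1) with the covariance matrices of the second halves, and form
$$
\sum_m c_m\widetilde\Theta^{(m)}_{jl}-\sum_m\big\langle\widehat U_m,\ \omega^{-1}\sin(\omega\widetilde D_m)\big\rangle,\qquad\omega=\sqrt{n\epsilon}. \tag{2.3}
$$
4. Exchange the halves and repeat. Let $\check\psi$ be the average of the two values of (2.3), and $\widehat\sigma^2$ the average of the two minima in Step 2.

**Remark 1.** *The sine serves as a bounded score, as in Andrews (1974). It is nearly linear on entries that contain only noise, and it limits the effect of a true difference of any size. The differences therefore need not be selected, which is why no factor $\sqrt{\log p}$ appears in (2.2).*

The nuclear norm constraint controls the second-order bias of (2.1). The next proposition shows that its cost can be absorbed into $\epsilon$.

**Proposition 2.1 (Effect of the nuclear norm constraint).** *There is a function $\eta(L)\to0$ as $L\to\infty$, depending only on $M$ and $\kappa$, such that on $\mathcal P(s,k,\kappa)$, for $0<\epsilon\le1\le L$,*
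$$
V(\epsilon)\le V(\epsilon,L)\le V(\epsilon/L)+\eta(L).
$$

## 3. Theoretical Results

We first establish validity of the coupled correction, and then its optimality. The quantities $p,s,k,j,l$ and $c$ may depend on $n$.

**Assumption 3.1 (Parameter Space).** *The constants $M\ge2$ and $\kappa\ge4$ are fixed, the integers $k$ and $s$ satisfy $1\le k\le s<p$, and $\boldsymbol\Theta\in\mathcal P_n=\mathcal P(s,k,\kappa)$.*

**Assumption 3.2 (Initial Estimator).** *Uniformly over $\mathcal P_n$, $\max_m\|A_m-\Theta^{(m)}\|=O_p(\delta_n)$, where $\delta_n=o(n^{-1/4})$.*

**Assumption 3.3 (Tuning).** *$\epsilon_n\to0$, $L_n\to\infty$ and $L_n(\delta_n^2+n^{-1})=o(n^{-1/2})$.*

Assumption 3.2 asks in spectral norm for the rate $o(n^{-1/4})$ that Zheng et al. (2026) require in the larger $\ell_1$ norm. It can be met whenever
$$
p\to\infty,\qquad s^2\log p=o(\sqrt n). \tag{3.1}
$$
Indeed, for bounded spectrum and degree $O(\sqrt{n/\log p})$, the estimator of Ren et al. (2015) has maximum entry-wise error at most $C\sqrt{\log p/n}$ with probability tending to one uniformly. Thresholding at this level gives $\delta_n=s\sqrt{\log p/n}$. On the vanishing event that the result is not positive definite, replace it by the identity.

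**Theorem 3.1 (Asymptotic normality of the coupled estimator).** *Suppose that Assumptions 3.1–3.3 hold, and let $B_m$ correspond to the minimizer defining $V(\epsilon_n,L_n)$. The following hold uniformly over $\mathcal P_n$.*

*(i) With $\widehat\Sigma^{(m)}$ computed from the full sample,*
$$
\check\psi-\psi=-\sum_m\big\langle\Theta^{(m)}B_m\Theta^{(m)},\ \widehat\Sigma^{(m)}-\Sigma^{(m)}\big\rangle+o_p(n^{-1/2}).
$$

*(ii) $\sqrt n(\check\psi-\psi)/\widehat\sigma\xrightarrow{d}\mathcal N(0,1)$ and $\widehat\sigma^2/V(\epsilon_n,L_n)\xrightarrow{p}1$.*

*(iii) $V(\epsilon_n,L_n)\le\min\{\tau^2,\ V(\epsilon_n^2)+o(1)\}$.*

Hence $\check\psi\pm z_{1-\alpha/2}\widehat\sigma/\sqrt n$ has asymptotic coverage $1-\alpha$ uniformly over the model. This includes parameters at which the edge $(j,l)$ itself differs between groups.

For the lower bound, call $\mathcal P_n^\circ=\mathcal P(s/2,k/2,\kappa/2)$ the *interior* of the model, and put
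$$
\mathcal B_n(\boldsymbol\Theta)=\big\{\boldsymbol\Theta'\in\mathcal P_n:\ \max_m\|\Theta'^{(m)}-\Theta^{(m)}\|_1\le s/\sqrt n\big\}.
$$
An estimator $\widehat\psi$ is *uniformly asymptotically normal* on a sequence of parameter sets if there are nonrandom $\sigma_n(\boldsymbol\Theta)>0$ such that $\sqrt n(\widehat\psi-\psi)/\sigma_n(\boldsymbol\Theta)\xrightarrow{d}\mathcal N(0,1)$ uniformly on those sets. Its *local variance* is
$$
\bar\sigma_n^2(\boldsymbol\Theta)=\sup\{\sigma_n^2(\boldsymbol\Theta'):\boldsymbol\Theta'\in\mathcal B_n(\boldsymbol\Theta)\}.
$$
The estimator may use all $M$ samples in any way. It need not have moments or be asymptotically linear.

**Theorem 3.2 (Efficiency bound).** *Suppose that Assumption 3.1 holds and $s=o(\sqrt n)$. Let $\boldsymbol\Theta_n\in\mathcal P_n^\circ$, and let $\widehat\psi$ be uniformly asymptotically normal on $\mathcal B_n(\boldsymbol\Theta_n)$. For every fixed $\epsilon>0$, with $V$ evaluated at $\boldsymbol\Theta_n$,*
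$$
\liminf_{n\to\infty}\big\{\bar\sigma_n^2(\boldsymbol\Theta_n)-V(\epsilon)\big\}\ge0 .
$$

**Corollary 3.1 (Optimality of coupled corrections).** *Suppose that Assumption 3.1 and (3.1) hold. For every estimator that is uniformly asymptotically normal on $\mathcal P_n$, there is a sequence $\epsilon_n\to0$ such that the local variance of $\check\psi$ exceeds that of the estimator by at most $o(1)$, uniformly over $\mathcal P_n^\circ$.*

The efficiency bound is therefore $V(\epsilon)$, with $\epsilon$ tending to zero arbitrarily slowly. To compare it with $\tau^2$, put $h_\lambda(x)=\min(x^2,\lambda|x|)$ and
$$
W(\lambda)=\sum_{a=1}^p\big\{h_\lambda(\Theta^{(1)}_{ja})+h_\lambda(\Theta^{(1)}_{la})\big\}.
$$
This measures the total squared weight of the edges at $j$ and $l$ whose individual weights are of order $\lambda$ or smaller.

**Theorem 3.3 (Size of the gain).** *Suppose that Assumption 3.1 holds and $\min_m c_m\le0\le\max_m c_m$. There is a constant $C=C(M,\kappa)$ such that, for all $\epsilon>0$,*
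$$
C^{-1}W(\epsilon/k)-C\epsilon\ \le\ \tau^2-V(\epsilon)\ \le\ C\,W(\epsilon/k)+C\epsilon .
$$

The condition on $c$ covers an edge of a single graph and every contrast whose coefficients sum to zero. We call $\tau^2$ *optimal along* $\boldsymbol\Theta_n$ if every estimator that is uniformly asymptotically normal on $\mathcal P_n$ has $\bar\sigma_n^2(\boldsymbol\Theta_n)\ge\tau^2-o(1)$.

**Corollary 3.2 (The threshold $k\asymp\sqrt s$).** *Suppose that the conditions of Theorem 3.3 and (3.1) hold.*

*(i) The variance $\tau^2$ is optimal along $\boldsymbol\Theta_n\in\mathcal P_n^\circ$ if and only if*
$$
\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}W(\epsilon/k)=0 .
$$
*In particular, it is optimal if $\|\Theta_n^{(1)}\|_1=O(k)$.*

*(ii) It is optimal along every sequence in $\mathcal P_n^\circ$ if and only if $s=O(k^2)$.*

Knowing that the graphs agree on all but order $\sqrt s$ of the $s$ edges at each node thus has no first-order value. The square root is related to the elbow in estimating the sum of a sparse normal mean vector (Cai and Low, 2004; Collier et al., 2017).

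## 4. Application to Differential Structure Detection

We now evaluate the bound for a potential edge between two hubs. Let nodes $j$ and $l$ be the centres of disjoint stars with $q_1$ and $q_2$ leaves, where $1\le q_2\le q_1\le s/2$. Let $w_i$ equal $q_i^{-1/2}$ on the leaves of star $i$ and zero elsewhere. For a fixed $r\in(0,1-2/\kappa]$, set
$$
\Theta^{(1)}=\dots=\Theta^{(M)}=I-r(e_jw_1^\top+w_1e_j^\top)-r(e_lw_2^\top+w_2e_l^\top). \tag{4.1}
$$
This is an interior point with $\tau^2=1$. The squared multiple correlation of each hub with its leaves is $r^2$.

| Regime | $v$ | $v$ at $r^2=1/2$ |
|---|---|---|
| $q_1=O(k^2)$ | $1$ | $1$ |
| $q_1/k^2\to\infty$ and $q_2=O(k^2)$ | $1-r^2$ | $1/2$ |
| $q_2/k^2\to\infty$ and $q_1=O(k^2q_2)$ | $(1-r^2)/(1+r^2)$ | $1/3$ |
| $q_2/k^2\to\infty$ and $q_1/(k^2q_2)\to\infty$ | $(1-r^2)^2$ | $1/4$ |

Table 1: Efficient variance of a differential edge at (4.1), relative to the graph-wise variance.

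**Theorem 4.1 (Efficiency bound for two hubs).** *Suppose that Assumption 3.1 and (3.1) hold, that $c$ is fixed, and that one regime of Table 1 applies. Put $\pi=(\sum_m c_m)^2/M$. Among estimators that are uniformly asymptotically normal on $\mathcal P_n$, the smallest limiting local variance at (4.1) is*
$$
\pi+(1-\pi)v .
$$
*Under Assumptions 3.2 and 3.3, $\check\psi$ attains it when $\epsilon_n\to0$ slowly enough.*

For an edge of one graph the bound is $1/M+(1-1/M)v$. For a difference it is $v$, already with two graphs. The last two rows show that the bound depends on the ratio of the hub degrees as well as on their sizes.

**Corollary 4.1 (Pairwise differential edge testing).** *Let $c=(e_1-e_2)/\sqrt2$, and suppose that Assumptions 3.1–3.3 hold. The test that rejects $\Theta^{(1)}_{jl}=\Theta^{(2)}_{jl}$ when $\sqrt n|\check\psi|/\widehat\sigma>z_{1-\alpha/2}$ has asymptotic level $\alpha$, uniformly over the null parameters in $\mathcal P_n$. In the setting of Theorem 4.1, with the tuning that attains the bound, add $h/\sqrt n$ to the edge $(j,l)$ of the first graph. Then*
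$$
\sqrt n\,\check\psi/\widehat\sigma\xrightarrow{d}\mathcal N\big(h/\sqrt{2v},\,1\big).
$$

The graph-wise statistic has limiting mean $h/\sqrt2$, so its Pitman efficiency is $v$. In the last three regimes this is arbitrarily small when $\kappa$ is large and $r$ is close to one.

## 5. Conclusion

Sparse differences can reduce the first-order variance of debiased inference, even when the target edge may itself differ between groups. The gain comes from edges that are individually much weaker than $1/k$ but collectively strong. It is recovered by one convex program and a bounded transformation of the debiased matrices.

The results are asymptotic and assume Gaussian data and a fixed number of graphs. The sequence $\epsilon_n$ in Corollary 3.1 depends on the competing estimator, and finite-sample tuning is not studied. The lower bound does not cover intervals that allow for a non-vanishing standardized bias.

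## Supplementary Material

Throughout, $C$ denotes constants depending only on $M$ and $\kappa$.

### S1. Preliminaries

For given $\mathbf U$, put $H_m=2\Theta^{(m)}B_m\Theta^{(m)}$, $G_1=H_1$, and $G_m=H_m-H_1$ for $m\ge2$. The affine map $\mathbf U\mapsto\mathbf B$ and its inverse are $C$-Lipschitz. Expanding $Q$ gives
$$
Q(\mathbf U+\mathbf X)=Q(\mathbf U)-2\langle\mathbf G,\mathbf X\rangle+Q_2(\mathbf X),\qquad C^{-1}\|\mathbf X\|_F^2\le Q_2(\mathbf X)\le C\|\mathbf X\|_F^2, \tag{S.1}
$$
and
$$
Q(\mathbf U)=\langle\mathbf H,\mathbf B\rangle=\sum_m c_m(H_m)_{jl}-\langle\mathbf G,\mathbf U\rangle. \tag{S.2}
$$
Suppose $\mathbf U$ minimizes $Q$ over a compact convex set $\mathcal C$ containing $\mathbf 0$. Then $Q(\mathbf U)\le Q(\mathbf 0)\le C$, and first-order optimality gives
$$
\|\mathbf U\|_F+\|\mathbf G\|_F\le C,\qquad\langle\mathbf G,\mathbf U\rangle=\max_{\mathbf X\in\mathcal C}\langle\mathbf G,\mathbf X\rangle\ge0. \tag{S.3}
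$$
Finally, $\operatorname{tr}(BXBX)$ is increasing in $X\succeq0$. If each $\Theta^{(m)}$ is changed by at most $\delta\le1/(2\kappa)$ in spectral norm, the new function $Q'$ therefore satisfies
$$
|Q'(\mathbf U)-Q(\mathbf U)|\le C\delta\,Q(\mathbf U)\quad\text{for all }\mathbf U. \tag{S.4}
$$

### S2. Proof of Proposition 2.1

**Lemma S1.** *Let $G$ be symmetric with $g=\|G\|_*$, let $0<\lambda<1$, and let $t\ge1$ be an integer. Then $G=G'+G''+G'''$, where the parts are symmetric with disjoint supports, and*
$$
\|G'\|_1\le g/\lambda,\qquad\|G''\|_\#\le2\lambda g,\qquad\|G''\|_*\le2tg,\qquad\|G'''\|_F^2\le2g^2/t .
$$

*Proof.* Assume $g>0$. Let $x_a\ge0$ be the square root of the $a$th diagonal entry of $(G^2)^{1/2}$. Then $|G_{ab}|\le x_ax_b$ and $\sum_a x_a^2=g$. Relabel so that $x_1\ge x_2\ge\cdots$.

Let $G'$ keep the entries with $\lambda x_a\le x_b$ and $\lambda x_b\le x_a$. Each of its absolute row sums is at most $\sum_b x_b^2/\lambda=g/\lambda$. The remaining entries are the pairs $(a,b)$ with $b\in J_a=\{b:x_b<\lambda x_a\}$, and their transposes. The sets $J_a$ decrease with $a$.

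Scan the indices in order, closing an interval as soon as its sum of $x_a^2$ exceeds $g/t$. This gives at most $t$ intervals, including a possible final one. Let $G''$ keep the rectangles $I\times J_{\max I}$ over these intervals $I$, and their transposes. Each rectangle is a submatrix of $G$, so $\|G''\|_*\le2tg$. On the rectangles $|G_{ab}|\le\lambda x_a^2$. Hence $\langle G'',H\rangle\le2\lambda g\|H\|_1$ for symmetric $H$.

Up to transposition, the entries left over lie in the sets $(I\setminus\{\max I\})\times(J_{\min I}\setminus J_{\max I})$. Each row set has $\sum x_a^2\le g/t$, and the column sets are disjoint. This gives the bound on $G'''$. ∎

The first inequality of the proposition is immediate. For the second, choose $C_1\ge1$ such that $\|\mathbf G\|_*\le C_1\max(1,\|\mathbf U\|_*)$ for all $\mathbf U$. Fix an integer $K\ge1$ and define
$$
b_0=1,\qquad b_{i+1}=b_i+4K(C_1b_i)^3,\qquad v_i=V(i\epsilon/K,\ b_i),\quad0\le i\le K.
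$$
The $v_i$ are nonincreasing and lie in $[0,C]$. Thus $v_i-v_{i+1}\le C/K$ for some $i<K$.

Let $\mathbf U$ attain $v_i$, and put $g=C_1b_i$. Split each $G_m$ by Lemma S1, with $t=\lceil Kg^2\rceil$ and $\lambda=\epsilon/(2Kgd_m)$. Then
$$
\|G_m'\|_1\le\frac{2Kg^2d_m}{\epsilon},\qquad\|\mathbf G''\|_d\le\frac\epsilon K,\qquad\|\mathbf G''\|_*\le b_{i+1}-b_i,\qquad\|\mathbf G'''\|_F^2\le\frac2K .
$$
For $0\le\theta\le1$, the point $\mathbf U+\theta\mathbf G''$ is feasible for $v_{i+1}$. Also $\langle\mathbf G,\mathbf G''\rangle=\|\mathbf G''\|_F^2$. Taking $\theta$ to be a small constant in (S.1) gives $\|\mathbf G''\|_F^2\le C/K$.

Let $L\ge Kb_K$, and let $\mathbf X$ attain $V(\epsilon/L)$. By (S.1) and (S.3),
$$
V(\epsilon/L)\ge v_i-2\langle\mathbf G,\mathbf X-\mathbf U\rangle\ge v_i-2\langle\mathbf G,\mathbf X\rangle\ge v_i-\frac{4Kg^2}{L}-\frac C{\sqrt K}.
$$
Here $4Kg^2/L\le1/K$ and $v_i\ge V(\epsilon,L)$. Since $K$ is arbitrary and $b_K$ depends only on $K$, $M$ and $\kappa$, the proposition follows. ∎

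### S3. Proof of Theorem 3.1

**Lemma S2.** *Let $Y$ and $Y'$ be independent $\nu\times p$ matrices with independent $\mathcal N(0,\Gamma)$ and $\mathcal N(0,\Gamma')$ rows, where $\Gamma$ and $\Gamma'$ have eigenvalues in $[1/C,C]$. Put $N=Y^\top Y/\nu-\Gamma$, and either define $N'$ likewise or set $N'=0$. Let $U$ and $\Lambda$ be nonrandom and symmetric, with $\|\Lambda\|\le\nu^{-1/2}$. For $0<\omega\le\sqrt\nu$, put*
$$
Z=\Lambda+N-N',\qquad R=\langle U,\ \omega^{-1}\sin(\omega Z)-Z\rangle .
$$
*For all sufficiently large $\nu$, whatever the value of $p$,*
$$
|\mathbb ER|\le C\|U\|_*\big(\|\Lambda\|+\nu^{-1}\big)+\frac{C\|U\|_\#}{\omega},\qquad\nu\operatorname{Var}(R)\le C\|U\|_F^2\Big(\frac{\omega^4}{\nu^2}+\frac1\nu\Big).
$$

*Proof.* We treat two samples. When $N'=0$, omit the primed factors and terms.

*Mean.* Put $x_a=\omega\Gamma_{aa}/\nu$. The characteristic function of a product of two Gaussian variables gives $\mathbb Ee^{i\omega N_{ab}}=\varphi(\Gamma_{ab})$, where
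$$
\varphi(y)=e^{-i\omega y}\big\{(1-i\omega y/\nu)^2+x_ax_b\big\}^{-\nu/2}.
$$
We have $\varphi(0)=P_{ab}$ and $\varphi'(0)=-iJ_{ab}$, with
$$
P_{ab}=(1+x_ax_b)^{-\nu/2},\qquad J_{ab}=\omega x_ax_b(1+x_ax_b)^{-\nu/2-1}.
$$
On bounded intervals $(\log\varphi)''=O(\omega^2/\nu)=O(1)$, and $\log\varphi$ and its derivative are bounded at zero. Hence $\varphi''=O(1)$ there. Expanding the three independent factors of $\mathbb Ee^{i\omega Z_{ab}}$ and taking imaginary parts yields
$$
\mathbb E\sin(\omega Z_{ab})=\omega P_{ab}P'_{ab}\Lambda_{ab}-J_{ab}P'_{ab}\Gamma_{ab}+P_{ab}J'_{ab}\Gamma'_{ab}+O\big(\Gamma_{ab}^2+\Gamma_{ab}'^2+\omega^2\Lambda_{ab}^2\big).
$$
The remainder matrix has $\ell_1$ norm at most $C$, so it contributes at most $C\|U\|_\#/\omega$.

Entry-wise multiplication by $x_ax_b$ is the map $X\mapsto\operatorname{diag}(x)X\operatorname{diag}(x)$. It multiplies spectral norms by at most $\max_a x_a^2\le C/\nu$. By the binomial series, entry-wise multiplication by $P$ or $P'$ has norm at most $C$, and by $J$ or $J'$ at most $C\omega/\nu$. The three leading terms therefore contribute at most $C\|U\|_*(\|\Lambda\|+\nu^{-1})$. Since $|\mathbb E\langle U,Z\rangle|\le\|U\|_*\|\Lambda\|$, the first claim follows.

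*Variance.* Let $T_{ab}=U_{ab}\{\cos(\omega Z_{ab})-1\}$. The gradient of $R$ with respect to $Y$ is $2YT/\nu$. The Gaussian Poincaré inequality gives
$$
\operatorname{Var}(R)\le C\nu^{-2}\,\mathbb E\big(\|YT\|_F^2+\|Y'T\|_F^2\big).
$$
Fix $a$, and put $w=Te_a$, $y=Ye_a$ and $\gamma=\Gamma e_a/\Gamma_{aa}$. Write $Y=y\gamma^\top+\Xi$. The matrix $\Xi$ is independent of $y$ and has independent centred Gaussian rows with covariance at most $\Gamma$. Put $\xi=\Xi^\top y/\|y\|$, and define the primed quantities likewise. Then
$$
\omega Ze_a=\alpha+\beta\xi-\beta'\xi',\qquad\alpha=\omega(\Lambda e_a+N_{aa}\gamma-N'_{aa}\gamma'),\qquad\beta=\omega\|y\|/\nu .
$$
The quantities $\alpha,\beta,\beta'$ depend only on $(y,y')$, and $\mathbb E(\|\alpha\|^2+\beta^2+\beta'^2)\le C$.

Given $y$, the projection of the columns of $\Xi$ onto $y^\perp$ is independent of $w$. Therefore
$$
\mathbb E\|Yw\|^2\le C\,\mathbb E\{(\nu+\|y\|^2)\|w\|^2\}+C\,\mathbb E(\xi^\top w)^2 .
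$$
We have $|T_{ab}|\le|U_{ab}|\omega^2Z_{ab}^2$ and $\mathbb EZ_{ab}^8\le C\nu^{-4}$. So the first term is at most $C\nu(\omega^4/\nu^2)\|Ue_a\|^2$.

For the second term, condition on $(y,y')$ and write
$$
\xi^\top w=\sum_b U_{ba}\,\xi_b\{\cos(\alpha_b+\beta\xi_b-\beta'\xi_b')-1\}.
$$
The $b$th summand is odd in $(\xi,\xi')$ when $\alpha_b=0$. The conditional mean is thus at most $C\sum_b|U_{ba}\alpha_b|\le C\|Ue_a\|\|\alpha\|$ in absolute value. By the Poincaré inequality, the conditional variance is at most $C\|Ue_a\|^2(1+\beta^2+\beta'^2)$. Hence $\mathbb E(\xi^\top w)^2\le C\|Ue_a\|^2$. Sum over $a$, and argue in the same way for $Y'$. ∎

To prove the theorem, consider one assignment of the halves and condition on the initial estimators. It suffices to work on the event $\max_m\|A_m-\Theta^{(m)}\|\le K\delta_n$ for fixed $K$.

Let $\mathbf U$ attain $V(\epsilon_n,L_n)$. By (S.4), both $Q(\widehat{\mathbf U})$ and the minimum in Step 2 equal $\{1+o(1)\}Q(\mathbf U)$. Then (S.1) and (S.3) give $\|\widehat{\mathbf U}-\mathbf U\|_F\to0$.

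The error of (2.1) is $\widetilde\Theta^{(m)}-\Theta^{(m)}=-\Lambda_m-N_m$, where
$$
\Lambda_m=(A_m-\Theta^{(m)})\Sigma^{(m)}(A_m-\Theta^{(m)}),\qquad N_m=A_m(\widehat\Sigma^{(m)}-\Sigma^{(m)})A_m .
$$
So $Z_m=D_m-\widetilde D_m$ has the form in Lemma S2, with $\nu=n/2$ and $\|\Lambda\|=O(\delta_n^2)$.

The matrix $\sin(\omega\widetilde D_m)+\sin(\omega Z_m)$ vanishes outside the support of $D_m$, so its $\ell_1$ norm is at most $6d_m$. Replacing $\sin(\omega\widetilde D_m)$ by $-\sin(\omega Z_m)$ therefore changes (2.3) by at most $6\epsilon_n/\omega=6\sqrt{\epsilon_n/n}$.

By Lemma S2, replacing $\omega^{-1}\sin(\omega Z_m)$ by $Z_m$ then causes an error whose root mean square is
$$
O\big\{L_n(\delta_n^2+n^{-1})+\sqrt{\epsilon_n/n}+n^{-1}\big\}=o(n^{-1/2}).
$$
Consequently (2.3) equals $\psi-\sum_m\langle\widehat B_m,\Lambda_m+N_m\rangle+o_p(n^{-1/2})$. The terms involving $\Lambda_m$ are $O(L_n\delta_n^2)=o(n^{-1/2})$.

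For nonrandom symmetric $X$, the variance of $\langle X,\widehat\Sigma^{(m)}-\Sigma^{(m)}\rangle$ is at most $C\|X\|_F^2/n$. We may thus replace $A_m\widehat B_mA_m$ by $\Theta^{(m)}B_m\Theta^{(m)}$. Averaging over the two assignments proves (i).

The leading term in (i) is an average of $n$ independent centred Gaussian quadratic forms, each with variance $Q(\mathbf U)$ and bounded fourth moment. Since $(B_m)_{jl}=c_m/2+O(\epsilon_n)$, this variance is bounded away from zero. Lyapunov's theorem gives (ii). Part (iii) follows from feasibility of $\mathbf 0$ and Proposition 2.1 with $L=\min(L_n,1/\epsilon_n)$.

The same argument with all weights set to zero gives the variance $\tau^2$ for the cross-fitted graph-wise estimator. ∎

### S4. Proofs of Theorem 3.2 and Corollary 3.1

We integrate a covariance inequality of the type used by Barankin (1949) along a jump process. It suffices to consider a subsequence on which $V=V(\epsilon)$ and $\bar\sigma=\bar\sigma_n(\boldsymbol\Theta_n)$ converge and $\bar\sigma^2\le V$.

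*Step 1: a direction.* Let $\mathbf U$ attain $V$, and let $\mathbf G$ and $\mathbf H$ be as in Section S1. By (S.3) and norm duality, $\epsilon\max_m\|G_m\|_1/d_m=\langle\mathbf G,\mathbf U\rangle\le C$. Write
$$
\mathcal I(\mathbf F,\mathbf F')=\tfrac12\sum_m\operatorname{tr}(F_m\Sigma^{(m)}F_m'\Sigma^{(m)})
$$
for the Fisher information. Using (S.2), at $\boldsymbol\Theta_n$ we have
$$
\|G_m\|_1\le Cd_m/\epsilon,\qquad\sum_m c_m(H_m)_{jl}\ge V,\qquad\mathcal I(\mathbf H,\mathbf H)=V. \tag{S.5}
$$
The direction $\mathbf H$ need not be sparse. We realize it as the mean velocity of a sparse random path.

*Step 2: the path.* A *move of type $m$* is a triple $e=(m,a,b)$ with $a\le b$ and $g_e=(G_m)_{ab}\ne0$. Type 1 acts on all graphs, and type $m\ge2$ acts on graph $m$ only. Let $F_e$ have the value $\operatorname{sign}(g_e)$ at $(a,b)$ and $(b,a)$, and zero elsewhere. Let the tuple $\mathbf F_e$ equal $F_e$ in the graphs acted on, and zero in the others. Then $\sum_e|g_e|\mathbf F_e=\mathbf H$.

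Fix $0<t\le1/4$. In each graph acted on, the move replaces the current covariance $\Sigma$ by $\Sigma-\theta\Sigma F_e\Sigma$. The precision matrix changes by
$$
\theta F_e+\theta^2F_e\Sigma F_e+\cdots,
$$
which is supported on $\{a,b\}^2$. By continuity, we can choose $\theta=tn^{-1/2}\{1+O(n^{-1/2})\}$ separately in each graph so that the $(a,b)$ entry changes by exactly $\operatorname{sign}(g_e)t/\sqrt n$. Off the diagonal, a move therefore alters only one edge of $\Theta_0$ (type 1) or of $\Delta^{(m)}$ (type $m\ge2$).

Call $e=(m,a,b)$ *blocked* once node $a$ or node $b$ has been involved in $\lceil d_m/2\rceil$ moves of type $m$. Start at $\boldsymbol\Theta_n$ and perform each unblocked move at rate $|g_e|/t$. With the history of moves as its state, this is a finite Markov chain. Denote the parameter at time $u$ by $\boldsymbol\Theta(u)$.

Blocking preserves the degree bounds of $\mathcal P_n$. Each row of each precision matrix changes at most $2s$ times. For large $n$, by induction, each change is at most $2t/\sqrt n$ in $\ell_1$ norm and the eigenvalues stay in $[1/\kappa,\kappa]$. Hence the path stays in $\mathcal B_n(\boldsymbol\Theta_n)$.

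Fix $0<h\le1$ and put $\zeta=h/(t\epsilon)$. By (S.5), the expected number of type-$m$ moves at a given node up to time $h$ is at most $C\zeta d_m$. Markov's inequality gives, for every $e$,
$$
\Pr(e\text{ is blocked by time }h)\le C\zeta. \tag{S.6}
$$

*Step 3: likelihood ratios.* Fix a state of the chain. Let $\ell_e$ be the likelihood ratio of the data after move $e$ relative to that state. Let $\widetilde{\mathbf F}_e$ be $\mathbf F_e$ with each component multiplied by its value of $\theta\sqrt n/t$. A Gaussian integral, used also by Cai and Zhou (2012), gives
$$
\mathbb E(\ell_e\ell_f)=\prod_m\det\Big(I-\frac{t^2}{n}\widetilde F_{e,m}\Sigma^{(m)}\widetilde F_{f,m}\Sigma^{(m)}\Big)^{-n/2}.
$$
For moves at $(a,b)$ and $(a',b')$, put
$$
\rho_{ef}=\sum_m\big(|\Sigma^{(m)}_{aa'}\Sigma^{(m)}_{bb'}|+|\Sigma^{(m)}_{ab'}\Sigma^{(m)}_{ba'}|\big).
$$
The rows of $\Sigma^{(m)}$ have bounded Euclidean norm, so $\sum_f\rho_{ef}^2\le C$.

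The matrix $F_e\Sigma F_f\Sigma$ has rank at most two and trace $O(\rho_{ef})$. The second elementary symmetric function of its eigenvalues is $(\Sigma_{aa'}\Sigma_{bb'}-\Sigma_{ab'}\Sigma_{ba'})^2\le\rho_{ef}^2$. Expanding the determinants gives
$$
\operatorname{Cov}(\ell_e,\ell_f)=t^2\,\mathcal I(\widetilde{\mathbf F}_e,\widetilde{\mathbf F}_f)+O(t^4\rho_{ef}^2).
$$
The error matrix has absolute row sums at most $Ct^4$, and hence spectral norm at most $Ct^4$.

Let $S=\sum_{e\text{ unblocked}}|g_e|(\ell_e-1)/t$. The current state is within $o(1)$ of $\boldsymbol\Theta_n$ in spectral norm, and $\sum_e g_e^2\le C$. Thus (S.5) gives, uniformly over states,
$$
\operatorname{sd}(S)\le\sqrt V+C\Big(\sum_{e\text{ blocked}}g_e^2\Big)^{1/2}+Ct+o(1). \tag{S.7}
$$

*Step 4: integration.* Fix $K$, and let $T$ be $\sqrt n\{\widehat\psi-\psi(\boldsymbol\Theta_n)\}$ clipped to $[-K,K]$. Define
$$
f(\boldsymbol\Theta')=\mathbb E_{\boldsymbol\Theta'}T,\qquad z(\boldsymbol\Theta')=\sqrt n\{\psi(\boldsymbol\Theta')-\psi(\boldsymbol\Theta_n)\}.
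$$
Clipping is 1-Lipschitz and changes $x$ by at most $x^2/K$. Uniform asymptotic normality therefore implies, uniformly on $\mathcal B_n(\boldsymbol\Theta_n)$,
$$
\operatorname{sd}(T)\le\bar\sigma+o(1),\qquad|f-z|\le(z^2+\bar\sigma^2)/K+o(1). \tag{S.8}
$$
The generator of the chain applied to $f$ equals $\operatorname{Cov}(T,S)$. Dynkin's formula, the Cauchy–Schwarz inequality and (S.6)–(S.8) give
$$
\mathbb Ef\{\boldsymbol\Theta(h)\}-f(\boldsymbol\Theta_n)\le h\bar\sigma\big(\sqrt V+C\sqrt\zeta+Ct\big)+o(1).
$$
Only the at most $M$ moves at the edge $\{j,l\}$ change $z$. Dynkin's formula with (S.5) and (S.6) gives $\mathbb Ez\{\boldsymbol\Theta(h)\}\ge h(V-C\zeta)$. Also $|z\{\boldsymbol\Theta(h)\}|$ is stochastically dominated by $Ct$ times a Poisson variable with mean $Ch/t$, so its second moment is at most $C$. Combining these bounds with (S.8),
$$
V-C\zeta-\frac{C}{hK}\le\bar\sigma\big(\sqrt V+C\sqrt\zeta+Ct\big)+o(1).
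$$
Let $n\to\infty$, $K\to\infty$, $h\to0$ and $t\to0$, in this order. The limits satisfy $V\le\bar\sigma\sqrt V$, which proves the theorem. ∎

For Corollary 3.1, note that Theorem 3.2 holds along every interior sequence, and hence uniformly over $\mathcal P_n^\circ$. A diagonal argument gives $\epsilon_n\to0$ such that $\bar\sigma_n^2\ge V(\epsilon_n^2)-o(1)$ uniformly there. By Theorem 3.1 and (S.4), the local variance of $\check\psi$ is $V(\epsilon_n,L_n)+o(1)$. This is at most $V(\epsilon_n^2)+o(1)$. ∎

### S5. Proofs of Theorem 3.3 and Corollary 3.2

Put $\lambda=\epsilon/k$. At $\mathbf U=\mathbf 0$ we have $H_m=c_m(x_my_m^\top+y_mx_m^\top)$, where $x_m=\Theta^{(m)}e_j$ and $y_m=\Theta^{(m)}e_l$. Let $W_m$ be the analogue of $W(\lambda)$ for graph $m$. The two sums differ in at most $6k$ terms, each at most $\kappa\lambda$. Hence $|W_m-W(\lambda)|\le C\epsilon$.

*Upper bound.* Let $x_m'$ and $y_m'$ keep the entries exceeding $\lambda$ in absolute value, and form $H_m'$ from them. Then
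$$
\lambda\|H_m'\|_1+\|H_m-H_m'\|_F^2\le CW_m .
$$
Let $\mathbf G'$ correspond to $\mathbf H'$. Every feasible $\mathbf X$ has $\sum_m\|X_m\|_\#\le\lambda$. By (S.1),
$$
\tau^2-Q(\mathbf X)\le2\lambda\max_m\|G_m'\|_1+2\|\mathbf G-\mathbf G'\|_F\|\mathbf X\|_F-C^{-1}\|\mathbf X\|_F^2\le C\sum_m W_m .
$$

*Lower bound.* Let $c_m$ and $c_{m'}$ be the largest and smallest coordinates of $c$, and put $K=H_m-H_{m'}$. For any symmetric $X$, there are weights with $\|\mathbf U\|_d\le2k\|X\|_\#$ that subtract $X$ from $B_m$, add it to $B_{m'}$, and change nothing else. They reduce $Q$ by at least $2\langle K,X\rangle-C\|X\|_F^2$.

For $i\in\{j,l\}$, let $z$ be $Ke_i$ clipped entry-wise to $[-\lambda,\lambda]$, and take $X=\theta(e_iz^\top+ze_i^\top)/2$. Then
$$
\|X\|_\#\le\theta\lambda,\qquad\langle K,X\rangle=\theta\sum_a h_\lambda(K_{ia}),\qquad\|X\|_F^2\le\theta^2\sum_a h_\lambda(K_{ia}).
$$
A small constant $\theta\le1/2$ gives $\tau^2-V(\epsilon)\ge C^{-1}\sum_a h_\lambda(K_{ia})$.

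For all but $Ck$ indices $a$, the entries $(j,a)$ and $(l,a)$ are the same in every graph. For these indices, with $J=(j,l)$,
$$
\begin{pmatrix}K_{ja}\\K_{la}\end{pmatrix}=\big(c_m\Theta^{(m)}_{JJ}-c_{m'}\Theta^{(m')}_{JJ}\big)\begin{pmatrix}\Theta^{(1)}_{la}\\\Theta^{(1)}_{ja}\end{pmatrix}.
$$
Since $c_m\ge0\ge c_{m'}$ and $c_m-c_{m'}\ge M^{-1/2}$, the $2\times2$ matrix has smallest eigenvalue at least $1/(\kappa\sqrt M)$. Also $h_\lambda(\theta x)\ge\theta^2h_\lambda(x)$ for $0\le\theta\le1$. The excluded indices contribute at most $C\epsilon$ to $W(\lambda)$, so the lower bound follows. ∎

For Corollary 3.2(i), suppose first that the double limit is zero. Optimality then follows from Theorem 3.2 and the upper bound above.

If the double limit is positive, choose $\epsilon_n\to0$ such that $W(\epsilon_n^2/k)$ stays away from zero along a subsequence. By Theorem 3.1, (S.4) and the lower bound above, the local variance of $\check\psi$ is below $\tau^2$ by a fixed amount along that subsequence.

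The inequality $W(\lambda)\le2\lambda\|\Theta^{(1)}\|_1\le2\lambda\kappa\sqrt{3s}$ gives the last claim of (i) and sufficiency in (ii). If $s/k^2\to\infty$ along a subsequence, let all graphs be one star at $j$, with unit diagonal and $q=\lfloor s/2\rfloor$ edges of weight $1/(2\sqrt q)$. This is an interior point. For every fixed $\epsilon$ it eventually has $W(\epsilon/k)\ge1/4$, which proves necessity. ∎

### S6. Proofs of Theorem 4.1 and Corollary 4.1

At (4.1), the program (2.2) is invariant under permutations of the leaves within a star. It is also invariant under $U_m\mapsto-SU_mS$, where the diagonal matrix $S$ changes the signs of all nodes of one star. The unique minimizer has the same invariances.

Each $U_m$ and $B_m$ is therefore a combination of the four matrices
$$
X_{ab}=(u_av_b^\top+v_bu_a^\top)/2,\qquad(u_1,u_2)=(e_j,w_1),\quad(v_1,v_2)=(e_l,w_2).
$$
Such combinations have rank at most four. By (S.3), the nuclear norm constraint is inactive for large $L$.

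If $u$ and $v$ are unit vectors that are constant on disjoint sets of sizes $a\le b$, then $\max_{\|H\|_1\le1}u^\top Hv=\sqrt{a/b}$. The upper bound follows by summing over the $a$ rows, and a constant block attains it. Thus
$$
\|X_{11}\|_\#=1,\qquad\|X_{21}\|_\#=q_1^{-1/2},\qquad\|X_{12}\|_\#=q_2^{-1/2},\qquad\|X_{22}\|_\#=(q_2/q_1)^{1/2}.
$$
The four matrices have disjoint supports. The norm of a combination therefore lies between the largest and the sum of the norms of its terms.

Let $\epsilon_n\to0$. All four norms are at least $s^{-1/2}$, so $U_1\to0$. For $m\ge2$, the coefficient of $X_{ab}$ in $U_m$ tends to zero if $k\|X_{ab}\|_\#$ is bounded away from zero. If $k\|X_{ab}\|_\#\to0$ and $\epsilon_n$ decreases slowly enough, the coefficient is asymptotically unrestricted. Call such a coefficient *free*.

A matrix $B_m$ with coefficient array $\beta_m\in\mathbb R^{2\times2}$ contributes
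$$
\phi(\beta_m)=\operatorname{tr}(\beta_m^\top P\beta_mP),\qquad P=\begin{pmatrix}1&-r\\-r&1\end{pmatrix},
$$
to $Q$. In the limit, the average array is $\bar\beta=\bar c\,e_1e_1^\top$, where $\bar c=\sum_m c_m/M$. Hence
$$
Q=\pi+\sum_m\phi(\beta_m-\bar\beta).
$$
Let $\beta^*$ minimize $\phi$ over the free coefficients, with $\beta_{11}=1$ and the remaining coefficients zero. The sum above is minimized by $\beta_m-\bar\beta=(c_m-\bar c)\beta^*$, so $V(\epsilon_n)\to\pi+(1-\pi)\phi(\beta^*)$. The four regimes give the following values.

1. No coefficient is free, and $\phi(\beta^*)=1$.
2. The coefficient $\beta_{21}$ is free and $\beta_{12}=0$. The minimum is $1-r^2$, attained at $\beta_{21}=r$ and $\beta_{22}=0$, whatever restriction applies to $\beta_{22}$.
3. The coefficients $\beta_{12}=x$ and $\beta_{21}=y$ are free and $\beta_{22}=0$. Then $\phi=1+x^2+y^2-2r(x+y)+2r^2xy$. Its minimum is $(1-r^2)/(1+r^2)$, attained at $x=y=r/(1+r^2)$.
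4. All three coefficients are free. The minimum is $(1-r^2)^2$, attained at $\beta=(1,r)^\top(1,r)$.

Theorem 3.2 gives the lower bound. Theorem 3.1 and (S.4) give attainment.

Corollary 4.1 follows from Theorem 3.1(ii). The stated alternative belongs to $\mathcal P_n$ and has $\sqrt n\,\psi=h/\sqrt2$. By (S.4), the variance under it still tends to $v$. ∎
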